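# Penalized Convex Regression Is Minimax up to Logarithms on Every Covariate Set in Dimension at Most Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized convex regression estimator fits a convex function on $(0,1)^d$ by least squares with a penalty on the squared norms of its subgradients. Its consistency is known for errors with finite variance and a square integrable true subgradient. We bound its risk under the same two conditions, with no restriction on the covariates. We first prove an oracle inequality for every design and every dimension. For $d\le4$ and a smoothing constant computed from the covariates, the mean squared error at the design points is then, up to a power of $\log n$, no larger than the Gaussian minimax risk over covariate distributions on $S$. This holds for all sets $S$ simultaneously. If a bound on the regression function is known, the same is true of the prediction error, after truncation and with the smoothing constant chosen by sample splitting. Finally, for $d\le4$ and Lipschitz regression functions, replacing the penalty by a hard bound on the subgradients gives an estimator that is minimax up to logarithms for each individual design.

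**Keywords:** convex regression, penalized least squares, minimax risk, heavy tails, Macbeath regions

## 1. Introduction

Suppose that $Y_i=f_*(X_i)+\varepsilon_i$ for $1\le i\le n$, where $X_i\in(0,1)^d$ and $f_*$ is an unknown convex function. Given a smoothing constant $\lambda>0$, consider the quadratic program

$$\begin{aligned}\text{Minimize}\quad&\frac1n\sum_{i=1}^n(Y_i-\theta_i)^2+\frac\lambda n\sum_{i=1}^n\|\xi_i\|^2\\ \text{Subject to}\quad&\theta_j\ge\theta_i+\xi_i^T(X_j-X_i),\quad 1\le i,j\le n,\end{aligned}\tag{1}$$

in the values $\theta_i\in\mathbb R$ and subgradients $\xi_i\in\mathbb R^d$ (Chen et al. (2020)). Its unique solution $(\hat\theta,\hat\xi)$ defines the penalized convex regression estimator

$$\hat g_n(x)=\max_{1\le i\le n}\{\hat\theta_i+\hat\xi_i^T(x-X_i)\}.$$

Lim (2021) proved that $\hat g_n$ converges to $f_*$ on compact subsets of the cube when $\lambda\to0$ and the covariates fill the cube. That result asks only for a finite error variance and a square integrable subgradient. It holds equally for $\lambda=0$, so it does not tell us what the penalty gains, and the choice of $\lambda$ was left open.

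Known rates concern related estimators under stronger conditions. Lim (2014), Balázs et al. (2015) and Mazumder et al. (2019) bound the subgradients, and Lim (2025) penalizes the largest one. For Lipschitz $f_*$ and light-tailed errors, these estimators have squared error $n^{-4/(d+4)}$ when $d\le4$, up to logarithms. This is the minimax rate for uniform covariates. For $d\ge5$, Lipschitz-constrained least squares is suboptimal (Kur et al. (2024)), and Wang (2026) gives its exact worst-case order for design densities bounded above and below.

Two gaps remain. First, collinear, clustered or discrete covariates can make the problem much easier than the uniform case, and the results above do not say whether least squares benefits fully. Balázs (2022) adapts to an intrinsic dimension with a different estimator, at the rate of Lipschitz regression. Second, the general theory of Han and Wellner (2019) requires $1+4/d$ error moments for this function class. Kuchibhotla and Patra (2022) lower that requirement using local envelopes. Essentially two moments suffice for $d=1$ (Han and Wellner (2018), Kuchibhotla and Patra (2022)), but we know of no such result for $d=2$ or $3$.

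This paper closes both gaps for $d\le4$, up to logarithms. Theorem 1 is an oracle inequality for (1), valid for any design under two moments. Theorems 2 and 3 show that, for $d\le4$, the estimator is minimax on every covariate set. Theorem 4 shows that, for $d\le4$, the Lipschitz-constrained estimator is minimax for every single design. The restriction on $d$ comes from a doubling inequality: refining the resolution by a factor $u$ multiplies the complexity of convex functions on an arbitrary set by at most about $u^{d/2}$.

Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. Section 5 works out three examples, and Section 6 concludes.

## 2. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm in any dimension, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $|R|$ for the size of a finite set. Throughout, $n\ge3$, and $c$ and $C$ are positive constants depending only on $d$. The notation $u\lesssim v$ means $u\le C(\log n)^Cv$. The *slope* of an affine function is the norm of its gradient.

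A pair $(\theta,\xi)$ is *feasible* if it satisfies the constraints of (1). Its *planes* are $\ell_i(x)=\theta_i+\xi_i^T(x-X_i)$. Feasible pairs form a closed convex cone. Put $\theta^*_i=f_*(X_i)$ and $S_n=\{X_1,\dots,X_n\}$. As in Lim (2021), the error at the design points is
$$\mathrm{IMSE}=\frac1n\|\hat\theta-\theta^*\|^2.$$

For a nonempty $S\subset[0,1]^d$ and $t>0$, let $N_S(t)$ be the largest $N$ for which there are points $x_1,\dots,x_N\in S$ and affine functions $\ell_1,\dots,\ell_N$ of slope at most one with
$$\ell_i(x_i)\ge\ell_j(x_i)+t\quad\text{for all }i\ne j.\tag{2}$$
Thus $N_S(t)$ counts how many points of $S$ can satisfy the constraints of (1) with slack $t$. It is a variant of the fat-shattering dimension (Kearns and Schapire (1994)). It is nondecreasing in $S$, nonincreasing in $t$, and equal to one for $t>\sqrt d$. Define
$$D_S(\lambda)=\sup_{t>0}\,\min\{1,t^2/\lambda\}\min\{n,N_S(t)\},\qquad \rho_n(S)=\sup\{\lambda>0:N_S(\sqrt\lambda)\ge n\lambda\}.$$
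Then $1\le D_S(\lambda)\le n$ and $1/n\le\rho_n(S)\le d$. The quantity $D_S(\lambda)$ plays the role that the effective dimension has in kernel ridge regression.

We use two elementary facts.

(F1) A finite directed graph with out-degrees at most $k$ can be divided into $2k+1$ independent sets.

(F2) For fixed $g\in\mathbb R^n$, the set $\{i:\ell(X_i)>g_i\}$ takes at most $(n+1)^{d+1}$ values as $\ell$ ranges over affine functions. This is Sauer's lemma.

## 3. Main Results

We begin with the doubling inequality.

**Proposition 1** *For every nonempty $S\subset[0,1]^d$ and $0<s\le t$,*
$$N_S(s)\le C\log(2+1/t)\,(t/s)^{d/2}N_S(t).$$

The theorems use the following assumptions.

A1. The design points are fixed, and may repeat. The errors are independent, with mean zero and variance at most $\sigma^2$.

A2. The pairs $(X_i,Y_i)$ are iid, and the law $P$ of $X_1$ is carried by $S\subset(0,1)^d$. Moreover, $\mathbb E[\varepsilon_1\mid X_1]=0$ and $\mathbb E[\varepsilon_1^2\mid X_1]\le\sigma^2$.

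A3. $f_*$ is convex and $\mathbb E[\sup_{\xi\in\partial f_*(X_1)}\|\xi\|^2]\le L^2$.

**Theorem 1** *Assume A1. For any $d$, any function $f_*$, any $\lambda\ge n^{-2}$ and any feasible $(\theta^0,\xi^0)$,*
$$\mathbb E\Big[\|\hat\theta-\theta^*\|^2+\frac\lambda2\|\hat\xi\|^2\Big]\le\|\theta^0-\theta^*\|^2+\lambda\|\xi^0\|^2+C(\log n)^C\sigma^2D_{S_n}(\lambda).$$

**Theorem 2** *Let $S\subset(0,1)^d$ be nonempty.*

*(a) For any $d$ and any estimator, there are a law $P$ on $S$ and a convex 1-Lipschitz $f_*$ with $|f_*|\le1$ such that, under standard normal errors, the expected IMSE is at least $c\rho_n(S)$. The same holds for the prediction error $\int(\hat f-f_*)^2dP$ of any estimator $\hat f$.*

*(b) Assume A2, A3 and $d\le4$. Then (1) with $\lambda=\rho_n(S_n)$ satisfies*
$$\mathbb E[\mathrm{IMSE}]\lesssim(L^2+\sigma^2)\,\rho_n(S).$$

So, for $d\le4$ and fixed $L$ and $\sigma$, the minimax risk on $S$ is $\rho_n(S)$ up to logarithms. One estimator attains it for all $S$, without knowing $S$, $L$ or $\sigma$. The moment condition cannot be dropped: $\hat\theta$ and $Y$ have the same average, so the IMSE is at least the squared average error.

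We do not claim that $\rho_n(S_n)$ is easy to compute. The next rule needs only $O(\log n)$ quadratic programs. For each $\lambda=2^j/n$ with $0\le j\le\log_2(2dn)$, solve (1) on the first $\lceil n/2\rceil$ observations and truncate the fitted function to $[-B,B]$. Let $\bar g_n$ be the truncated fit with the smallest sum of squared errors on the remaining observations.

**Theorem 3** *Assume A2, A3, $n\ge6$, and $|f_*|\le B$ on $S$. For any $d$,*
$$\mathbb E\int(\bar g_n-f_*)^2dP\lesssim\inf_{1/n\le\lambda\le d}\Big\{L^2\lambda+(\sigma^2+B^2)\frac{D_S(\lambda)}n\Big\}.$$
*If $d\le4$, the right side is $\lesssim(L^2+\sigma^2+B^2)\rho_n(S)$.*

The benchmark in Theorem 2 is the least favorable law on $S$. A hard bound on the subgradients meets a stricter benchmark. Let $\mathcal K\subset\mathbb R^n$ consist of the value vectors, at the design points, of convex $\Lambda$-Lipschitz functions. Let $\tilde\theta$ solve (1) with $\lambda=0$ and the added constraints $\|\xi_i\|\le\Lambda$. Equivalently, $\tilde\theta$ is the projection of $Y$ onto $\mathcal K$.

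**Theorem 4** *Assume A1, $d\le4$, $0<\Lambda\le n\sigma$ and $\theta^*\in\mathcal K$. Then*
$$\mathbb E\|\tilde\theta-\theta^*\|^2\lesssim\inf_T\sup_{\theta\in\mathcal K}\mathbb E\|T(\theta+\sigma G)-\theta\|^2,$$
*where $G$ is standard normal in $\mathbb R^n$ and $T$ ranges over all estimators for the same design.*

## 4. Proofs of the Main Results

### 4.1 Cells of a Convex Function and Proof of Proposition 1

The cells below are a functional form of Macbeath regions; see Bárány and Larman (1988). Sorting them by volume follows Arya et al. (2017). The device in Lemma 1(d) goes back to Dudley (1974) and Bronshtein (1976).

Let $F$ be convex and 1-Lipschitz on $\mathbb R^d$, and fix a *height* $a>0$. The set
$$\partial_aF(x)=\{p:F(y)\ge F(x)+p^T(y-x)-a\text{ for all }y\}$$
is a nonempty compact convex subset of $\mathbb B$. John's theorem, applied in its affine hull, gives a vector $\eta_x$ and a positive semidefinite matrix $A_x$ of norm at most one such that
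$$\eta_x+A_x\mathbb B\subset\partial_aF(x)\subset\eta_x+dA_x\mathbb B.$$
Put
$$\tau_x(y)=F(x)+\eta_x^T(y-x),\qquad E_x=\{v:\|A_xv\|<a/(2d),\ \|v\|<1\}.$$
We call $x+E_x$ the *cell* with center $x$, and $x+\frac12E_x$ its *half-cell*.

**Lemma 1**

*(a) $F(y)-\tau_x(y)\ge\|A_x(y-x)\|-a$ for all $y$.*

*(b) $|F-\tau_x|\le a/2$ on the cell.*

*(c) If $\ell\le F$ is affine and $F-\ell\le b$ at some point of the half-cell, then $F-\ell\le4(a+b)$ on the cell.*

*(d) For $0<s\le a$, the pairs $(y,p)$ with $y$ in the cell and $p\in\partial F(y)$ can be divided into at most $C(a/s)^{d/2}$ classes, within each of which $(y-y')^T(p-p')\le s$.*

*Proof.* Part (a) follows by maximizing over $p\in\eta_x+A_x\mathbb B$.

Let $v\in E_x$, $p_0\in\partial F(x)$ and $p_1\in\partial F(x+v)$. Set $\beta=F(x)-F(x+v)+p_1^Tv$. Then $p_1\in\partial_\beta F(x)$ and $\beta\le(p_1-p_0)^Tv$. If $\beta>a$, the point $p=p_0+(a/\beta)(p_1-p_0)$ lies in $\partial_aF(x)$, and
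$$a\le(p-p_0)^Tv\le2d\|A_xv\|<a,$$
which is impossible. Hence all subgradients on the cell lie in $\eta_x+dA_x\mathbb B$. Since $p_0^Tv\le F(x+v)-F(x)\le p_1^Tv$, part (b) follows.

For (c), the affine function $\chi=\tau_x-\ell+a/2$ satisfies $0\le F-\ell\le\chi\le F-\ell+a$ on the cell. As the cell is symmetric about $x$, we have $\chi\le2\chi(x)$ on the cell and $\chi\ge\chi(x)/2$ on the half-cell. This gives (c).

For (d), write $p=\eta_x+dA_xu$ and $z=(2d/a)A_x(y-x)$, with $u,z\in\mathbb B$. Then
$$(y-y')^T(p-p')=\frac a2(z-z')^T(u-u')\le\frac a8\|(z+u)-(z'+u')\|^2.$$
Divide $2\mathbb B$ into $C(a/s)^{d/2}$ sets of diameter at most $\sqrt{s/a}$, and classify each pair by $z+u$. □

**Lemma 2** *Any nonempty $S\subset[0,1]^d$ is covered by finitely many half-cells with centers in $S$. These can be divided into at most $C\log(2+1/a)$ groups with the following property: if $x\ne x'$ are centers in one group, then $\tau_x<F-a$ on the half-cell of $x'$. In particular, each group has at most $N_S(a)$ members.*

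*Proof.* Let $\kappa=25d$. For $x,x'\in S$, write $x\to x'$ if $F-\tau_x\le a$ at some point of the half-cell of $x'$. In that case, Lemma 1(c) with $\ell=\tau_x-a$ gives $F-\tau_x+a\le12a$ on the cell of $x'$. Lemma 1(a) and symmetry then give
$$x'+E_{x'}\subset x+\kappa E_x,\qquad E_{x'}\subset\kappa E_x.\tag{3}$$

Each $E_x$ lies in $\mathbb B$ and contains the open ball of radius $\min\{1,a/(2d)\}$. So $S$ splits into $C\log(2+1/a)$ subsets, on each of which the volumes of the $E_x$ differ by at most a factor of two. In each subset, select a maximal family of points for which the sets $x+E_x/(4\kappa)$ are disjoint. This family is finite.

For any $x'$ in the subset, $x'+E_{x'}/(4\kappa)$ meets $x+E_x/(4\kappa)$ for some selected $x$. Then $x\to x'$ by Lemma 1(b), and (3) gives
$$x'\in x+E_x/(4\kappa)+E_x/4\subset x+E_x/2.$$
So the selected half-cells cover $S$.

By (3) and a comparison of volumes, each selected point has at most $2(4\kappa^2)^d$ arrows to selected points of its own subset. Fact (F1) now produces the groups. Within a group, the centers and the functions $\tau_x$ satisfy (2) with $t=a$. □

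If $F$ is $\Lambda$-Lipschitz, its cells at height $a$ are defined as those of $F/\Lambda$ at height $a/\Lambda$. Lemma 1(b)–(d) and Lemma 2 carry over, with $a/\Lambda$ in place of $a$ in the two counts of Lemma 2. Choosing an active affine function at each center and applying Lemma 1(c) with $b=0$ gives the following.

**Corollary 1** *If $F$ is the maximum of finitely many affine functions of slope at most $\Lambda$, then the maximum of at most $C\log(2+\Lambda/a)N_S(a/\Lambda)$ of them is within $4a$ of $F$ on $S$.*

*Proof of Proposition 1.* Let $x_i$ and $\ell_i$ satisfy (2) with slack $s$. Put $F=\max_i\ell_i$ and $p_i=\nabla\ell_i\in\partial F(x_i)$. Then $(x_i-x_j)^T(p_i-p_j)\ge2s$ for $i\ne j$. Cover $S$ by half-cells of $F$ at height $t$, using Lemma 2. By Lemma 1(d), each contains at most $C(t/s)^{d/2}$ of the $x_i$. □

### 4.2 A Maximal Inequality under Two Moments

The next lemma is a version of the bracketing inequality of Ossiander (1987). Call $a$ a *level* if it is a power of two in $[1/(2n),1]$.

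**Lemma 3** *Let $\mathcal H$ be a subset of the unit ball of $\mathbb R^n$ containing $0$, and let $D\ge1$. Suppose that for every integer $1\le m\le4n$ and every level $a$ there is a family $\mathcal F$ of pairs $(g,R)$, with $g\in\mathbb R^n$ and $R\subset\{1,\dots,n\}$, such that*
$$\log|\mathcal F|\lesssim m-1,\qquad|R|\lesssim\frac D{ma^2},\tag{4}$$
*and each $h\in\mathcal H$ has a pair with $|h_i-g_i|\le14a$ for all $i\notin R$. Then, under A1 with $\sigma=1$,*
$$\mathbb E\sup_{h\in\mathcal H}(\varepsilon^Th)^2\lesssim D.$$

*Proof.* Fix $m$, and let $(g^a,R^a)$ be the pairs of $h$. They confine $h_i$ to the intersection of $[-1,1]$ with the intervals $[g_i^a-14a,g_i^a+14a]$ for which $i\notin R^a$. Its length is at most $Ca$, where $a$ is the largest level with $i\in R^a$, or at most $C/n$ if there is no such level. The squared lengths therefore sum to at most
$$C/n+C\sum_aa^2|R^a|\lesssim D/m.$$

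Use these boxes for $m=4^j$, $0\le j\le J$, where $n\le4^J\le4n$, and intersect each with its predecessors. Every $h$ then lies in nested boxes $[u^j,u^j+w^j]$ with $\|w^j\|\le W2^{-j}$, where $W^2\lesssim D$. The chain up to index $j$ has at most $\exp(H4^j)$ possible values, where $1\le H\lesssim1$. The box with $j=0$ is the same for all $h$. It contains $0$, so $\|u^0\|\le W$.

By Jensen's inequality, we may replace $\varepsilon$ by $\varepsilon-\varepsilon'$ for an independent copy $\varepsilon'$. After rescaling, we may thus assume the errors are symmetric. Let $\nu_i$ be the first $j<J$ with $|\varepsilon_i|w_i^j>W4^{-j}$, or $J$ if there is none. Then
$$|\varepsilon^Th|\le|\varepsilon^Tu^0|+\sum_{j<J}\Big|\sum_i\varepsilon_i(u_i^{j+1}-u_i^j)I(\nu_i>j)\Big|+\sum_{j\le J}\sum_i|\varepsilon_i|w_i^jI(\nu_i=j).$$

For a fixed chain, each inner sum has independent terms and variance at most $W^24^{-j}$. Those of the first kind are centered, with terms bounded by $W4^{-j}$. Those of the second kind with $j<J$ have mean at most $4^j\|w^j\|^2/W\le W$. For $j\ge1$, their terms are bounded by $W4^{1-j}$.

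Bernstein's inequality and a union bound show that the supremum over $h$ of each sum with bounded terms has $L^2$ norm at most $CHW$. Three terms remain. The term $\varepsilon^Tu^0$ and the second-kind sum with $j=0$ do not depend on $h$, and have $L^2$ norm at most $2W$. The second-kind sum with $j=J$ is at most $\|\varepsilon\|W2^{-J}$, whose $L^2$ norm is at most $W$. Adding these $O(\log n)$ bounds proves the lemma. □

### 4.3 Proof of Theorem 1

By homogeneity, let $\sigma=1$. Write $N=N_{S_n}$ and $D=D_{S_n}(\lambda)$, so that
$$N(t)\le D\max\{1,\lambda/t^2\}.\tag{5}$$
There are five steps.

**Step 1:** We reduce the theorem to a maximal inequality. Put $r^2=1+\lambda\|\xi^0\|^2$ and $\Delta(\theta,\xi)^2=\|\theta-\theta^0\|^2+\lambda\|\xi-\xi^0\|^2$. Let
$$\mathcal H=\{(\theta-\theta^0)/(2r):(\theta,\xi)\text{ feasible},\ \Delta(\theta,\xi)\le r\},\qquad Z=\sup_{h\in\mathcal H}\varepsilon^Th.$$
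With $\hat\Delta=\Delta(\hat\theta,\hat\xi)$, the optimality of $(\hat\theta,\hat\xi)$ gives
$$\|\hat\theta-\theta^*\|^2+\lambda\|\hat\xi\|^2+\hat\Delta^2\le\|\theta^0-\theta^*\|^2+\lambda\|\xi^0\|^2+2\varepsilon^T(\hat\theta-\theta^0).$$
The feasible set is convex, so the last term is at most $4Z\max\{r,\hat\Delta\}$. Since $r\le1+\sqrt\lambda\|\hat\xi\|+\hat\Delta$, it is at most
$$4Z+12Z^2+\frac\lambda2\|\hat\xi\|^2+\hat\Delta^2.$$
It therefore suffices to verify the hypothesis of Lemma 3.

Dividing all pairs by $2r$, we may assume from now on that
$$\|\theta-\theta^0\|\le1,\qquad\lambda\|\xi\|^2\le1,\qquad\lambda\|\xi^0\|^2\le1.\tag{6}$$
Fix $m$ and a level $a=2^{-K}$.

**Step 2:** We state the covering claim on which the proof rests. Fix $g\in\mathbb R^n$ and $M\le a^{-2}$.

*Claim.* There is a family of sets $R$, of log-cardinality $\lesssim m-1$ and with $|R|\lesssim M+D/(ma^2)$, with this property. If a feasible pair satisfies (6) and $\theta_i>g_i$ for at most $M$ indices, then some $R$ contains $\{i:\theta_i>g_i+a\}$.

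The construction is a fingerprint argument in the style of Kleitman and Winston (1982). Set
$$\Lambda_k=2^ka/\sqrt\lambda,\qquad c_k=\frac{ka}{K+1},\qquad M_k=4^{1-k}/a^2.$$
Starting from $R_0=\emptyset$, we build increasing sets such that, for $0\le k\le K$,
$$R_{k+1}\supset\{i:\theta_i>g_i+c_{k+1},\ \|\xi_i\|\le\Lambda_k\}.\tag{7}$$
All slopes are at most $\Lambda_K$ by (6), so $R=R_{K+1}$ contains the required indices.

At stage $k$, define the *cap* of an affine function $\ell$ as $\{j:\ell(X_j)>g_j+c_k\}$. The caps of the planes $\ell_1,\dots,\ell_n$ lie in $\{j:\theta_j>g_j+c_k\}$. This set has at most $M_k$ elements outside $R_k$. For $k=0$, this is because $M\le M_0$. For $k\ge1$, such elements have $\|\xi_j\|>\Lambda_{k-1}$ by (7), and (6) bounds their number.

Starting from $R_k$, repeatedly add the cap of a plane $\ell_i$ that contributes more than $M_k/m$ new elements. This stops after at most $m-1$ additions, at a set $R'$.

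Let $U$ consist of those $i\notin R'$ for which *some* affine function $\ell^{(i)}$ meets three conditions:

- its slope is at most $\Lambda_k$;
- $\ell^{(i)}(X_i)>g_i+c_{k+1}$;
- its cap has at most $M_k/m$ elements outside $R'$.

Put $R_{k+1}=R'\cup U$. Then (7) holds, because $\ell_i$ itself meets the conditions for any index in (7) that is outside $R'$.

**Step 3:** We complete the proof of the claim by counting. The set $U$ depends on $(\theta,\xi)$ only through $R'$. Hence $R$ is determined by at most $(m-1)(K+1)$ caps, and (F2) gives the bound on the log-cardinality. Together, the added caps contain at most $M$ indices.

To bound $|U|$, draw an arrow from $i\in U$ to every other $j\in U$ in the cap of $\ell^{(i)}$. Out-degrees are at most $M_k/m-1$, since that cap also contains $i$. For distinct $i$ and $j$ in an independent set,
$$\ell^{(i)}(X_i)>g_i+c_{k+1}\ge\ell^{(j)}(X_i)+\frac a{K+1}.$$
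Dividing by $\Lambda_k$ gives a configuration as in (2). By (F1) and (5),
$$|U|\le\frac{2M_k}m\,N\Big(\frac{2^{-k}\sqrt\lambda}{K+1}\Big)\le\frac{8(K+1)^2D}{ma^2}.$$
Summing over $k$ proves the claim.

**Step 4:** We verify (4) when $m>D$. Let $\Lambda=a\sqrt{m/(D\lambda)}$. By (6), at most $M=D/(ma^2)$ planes have slope above $\Lambda$. By (5), $N(a/\Lambda)\le m$.

Corollary 1 selects $\lesssim m$ of the planes of slope at most $\Lambda$. Their maximum is within $4a$ of $\theta_i$ at every $X_i$ with $\|\xi_i\|\le\Lambda$.

A plane is specified by its index $i$, by $\theta_i-\theta^0_i\in[-1,1]$, and by $\xi_i\in n\mathbb B$. Rounding these data replaces it by a function between $\ell_i-a$ and $\ell_i$ on the cube, taken from a fixed list of $(Cn)^C$ affine functions. The maximum of the rounded planes gives a vector $g\le\theta$, from a family of log-cardinality $\lesssim m$, with $\theta_i\le g_i+5a$ for all but $M$ indices. If no plane has slope at most $\Lambda$, take $g_i=\theta_i^0-1$.

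Apply the claim to the vector $(g_i+5a)$. It yields $R$ with $0\le\theta_i-g_i\le6a$ for $i\notin R$. Since $m\ge2$, the pairs $(g-\theta^0,R)$ satisfy (4).

**Step 5:** We verify (4) when $m\le D$, using pairs $(0,R)$. Note that now $a^{-2}\le D/(ma^2)$. Apply the claim to $(\theta_i^0+a)$ with $M=a^{-2}$. It yields $R$ with $\theta_i\le\theta_i^0+2a$ for $i\notin R$. It remains to control $\theta$ from below.

Let $\Lambda=a/\sqrt\lambda$. Add to $R$ the indices with $\|\xi_i^0\|>\Lambda$, of which there are at most $a^{-2}$. If no index remains, we are done. Otherwise, let $F$ be the supremum of all affine functions of slope at most $\Lambda$ that are at most $\theta_i^0+2a$ at $X_i$ for every $i\notin R$. The planes of $(\theta^0,\xi^0)$ show that $F(X_i)=\theta^0_i+2a$ for $i\notin R$.

By Lemma 2 and (5), the indices outside $R$ split into $\lesssim D$ parts, each lying in a half-cell of $F$ at height $a$. This partition depends on $(\theta,\xi)$ only through $R$.

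Call a part *bad* if it contains an index $i$ with $\theta_i<\theta_i^0-14a$. Suppose a part contains $j$ with $\|\xi_j\|\le\Lambda$ and $\theta_j\ge\theta_j^0-a$. Then $\ell_j\le F$ and $(F-\ell_j)(X_j)\le3a$. Lemma 1(c) gives, for every $i$ in that part,
$$\theta_i\ge\ell_j(X_i)\ge F(X_i)-16a=\theta_i^0-14a.$$
So a bad part contains no such $j$. By (6), the bad parts have at most $2/a^2$ members in total.

Now add to $R$ all parts with at most $2/(ma^2)$ members, and all larger bad parts. There are at most $m-1$ of the latter, so they can be specified in at most $(n+1)^{m-1}$ ways. The number of added indices is $\lesssim D/(ma^2)$, and $|\theta_i-\theta_i^0|\le14a$ outside the enlarged set. This proves (4), and Theorem 1 follows. □

### 4.4 Proof of Theorem 2

**Step 1:** We prove (a). Choose $t$ with $t^2\ge\rho_n(S)/2$ and $N_S(t)\ge nt^2$. Put $b=\min\{t,1\}$ and $N=\lceil nb^2\rceil$, so that $N\le\min\{n,N_S(t)\}$. Take $x_j$ and $\ell_j$, $1\le j\le N$, satisfying (2), and let $P$ be uniform on the $x_j$.

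For $\omega\in\{0,1\}^N$, the function $f_\omega=\max_j(\ell_j-b\omega_j)$ is convex and 1-Lipschitz, and $f_\omega(x_j)=\ell_j(x_j)-b\omega_j$. Subtracting a common constant and dividing by $\sqrt d+1$ makes all $f_\omega$ bounded by one on the cube.

Give $\omega$ the uniform prior, and let $n_j$ be the number of observations at $x_j$. Given the design, only these observations carry information on $\omega_j$. The Bayes risk for $f_\omega(x_j)$ is therefore at least $cb^2$ whenever $n_jb^2\le4$.

At the site of $X_1$, or of a fresh draw from $P$, the expected count is at most $1+n/N\le2n/N$. So $n_jb^2\le4$ there with probability at least $1/2$. Both risks are thus at least $cb^2/2$, and $b^2\ge\rho_n(S)/(2d)$.

**Step 2:** We prove (b). Write $\rho=\rho_n(S)$ and $t=2\sqrt\rho$, so that $N_S(t)<4n\rho$. For $s\ge t$ we have $N_S(s)\le N_S(t)$. For $s<t$, Proposition 1 and $d\le4$ give
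$$(s^2/\rho)N_S(s)\lesssim(s/t)^{2-d/2}N_S(t)\le N_S(t).$$
Hence, for every $S$,
$$D_S(\rho_n(S))\lesssim n\rho_n(S).\tag{8}$$

Condition on the design, and apply Theorem 1 with $\theta^0=\theta^*$ and $\xi_i^0\in\partial f_*(X_i)$. By (8) for the set $S_n$, the conditional expected IMSE is $\lesssim\rho_n(S_n)(n^{-1}\|\xi^0\|^2+\sigma^2)$. Use $\rho_n(S_n)\le\rho_n(S)$ and take expectations. □

### 4.5 Proof of Theorem 3

**Step 1:** We bound the prediction error of a truncated fit with $n$ observations and fixed $\lambda\ge n^{-2}$. Let $P_n$ be the empirical law of the covariates.

We use the relative deviation inequality of Vapnik and Chervonenkis; see Theorem 5.1 of Boucheron et al. (2005). If a class of sets has at most $\Pi$ traces on any $2n$ points, then with probability at least $1-\delta$ every set $V$ in it satisfies
$$P(V)\le2P_n(V)+4\log(4\Pi/\delta)/n.$$
Consider the sets $\{|g-f_*|>b\}$, where $b\ge0$ and $g$ is a maximum of $q$ affine functions. By (F2), they have $\Pi\le(2n+1)^{2q(d+1)}$. So, with probability at least $1-1/n$, all such sets with $q\le n$ satisfy
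$$P(V)\le2P_n(V)+Cq\log n/n.\tag{9}$$

Let $a$ be $B$ times a level. Keep all planes of $\hat g_n$ with slope above $a/\sqrt\lambda$, and thin the others by Corollary 1. The resulting maximum $g$ is within $4a$ of $\hat g_n$ on $S$. It has $q\le n$ planes, with $q\lesssim D_S(\lambda)+\lambda\|\hat\xi\|^2/a^2$. Applying (9) to $\{|g-f_*|>5a\}$ gives
$$a^2P(|\hat g_n-f_*|>9a)\lesssim\frac1n\Big(\|\hat\theta-\theta^*\|^2+\lambda\|\hat\xi\|^2+B^2D_S(\lambda)\Big).$$

The error of the truncated fit on $S$ is at most $\min\{|\hat g_n-f_*|,2B\}$. Sum over the levels and apply Theorem 1. The expected prediction error is then
$$\lesssim L^2\lambda+(\sigma^2+B^2)D_S(\lambda)/n.$$
The event where (9) fails contributes at most $4B^2/n$, which is absorbed.

**Step 2:** We account for the selection of $\lambda$. Condition on the first half of the sample. For a candidate $g_\lambda$, let $e_\lambda=\int(g_\lambda-f_*)^2dP$. Let $Z_\lambda$ be the average of $(Y_i-g_\lambda(X_i))^2-\varepsilon_i^2$ over the other $n'=\lfloor n/2\rfloor$ observations.

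Then $Z_\lambda$ has mean $e_\lambda$ and variance at most $4(\sigma^2+B^2)e_\lambda/n'$. The inequality $(x-b)_+\le x^2/(4b)$ gives
$$\mathbb E(e_\lambda/2-Z_\lambda)_+\le2(\sigma^2+B^2)/n'.$$
The selected value $\hat\lambda$ minimizes $Z_\lambda$ over $O(\log n)$ candidates, so
$$\mathbb Ee_{\hat\lambda}\le2\min_\lambda e_\lambda+C(\sigma^2+B^2)\log n/n.$$

For every $\lambda\in[1/n,d]$, some candidate lies in $[\lambda,2\lambda]$, and $D_S$ is nonincreasing. Step 1, with $\lceil n/2\rceil$ observations, now gives the first assertion. The second follows from (8). □

### 4.6 Proof of Theorem 4

Let $\sigma=1$, let $D$ denote the minimax risk on the right side, and put $r=\sqrt D$. We have $D\ge1$ because $\mathcal K$ contains all constant vectors, and $D\le n$ by taking $T(Y)=Y$. There are four steps.

**Step 1:** We bound packings of $\mathcal K$, by the comparison of local and global entropy in Yang and Barron (1999). Let $\delta\ge4r$. We claim that a subset of $\mathcal K$ with diameter at most $4\delta$ and pairwise distances above $\delta$ has at most $e^{CD}$ elements.

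Since $\mathcal K$ is convex, shrinking the subset toward one of its points reduces the claim to $\delta=4r$. An estimator with maximal risk at most $2D$ then identifies the true element with probability at least $1/2$. All Kullback–Leibler divergences are at most $128D$, so Fano's inequality proves the claim.

Thus any subset of $\mathcal K$ of diameter at most $4\delta$ splits into $e^{CD}$ sets of diameter at most $2\delta$. Iterating, a subset with diameter at most $n$ and pairwise distances above $8r$ has log-cardinality $\lesssim D$.

**Step 2:** Let $F$ be convex and $\Lambda$-Lipschitz, and let $1/(2n)\le b\le2\sqrt n$. We show that $\lesssim D$ half-cells of $F$ at height $b$ cover all but $\lesssim D/b^2$ of the indices.

Assign each index to a half-cell from Lemma 2 that contains its design point. Sort the nonempty parts by group and by dyadic size. This gives $\lesssim1$ categories.

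Consider a category with centers $x_1,\dots,x_Q$ and part sizes in $[s,2s)$. For $\omega\in\{0,1\}^Q$, put $f_\omega=\max_q(\tau_{x_q}-b\omega_q/4)$. By Lemmas 1(b) and 2, $f_\omega=\tau_{x_q}-b\omega_q/4$ on part $q$. The value vectors of these functions form a subset of $\mathcal K$ of diameter at most $n$.

If $Q\ge8$, the Varshamov–Gilbert bound selects $2^{Q/8}$ of them with pairwise squared distances at least $b^2sQ/128$. By Step 1, either $Q\lesssim D$ or $sQ\le CD/b^2$. Keep the categories of the first kind and discard the rest.

**Step 3:** Let $\mathcal H=\{(\theta-\theta^*)/r:\theta\in\mathcal K,\ \|\theta-\theta^*\|\le r\}$. Fix $m$ and a level $a$, and put $\alpha=ra$. We verify (4) when $m>D$.

Let $F$ be a convex $\Lambda$-Lipschitz function with value vector $\theta$. Apply Step 2 with $b=a\sqrt m$, and let $R$ be the set of uncovered indices. Then $|R|\lesssim D/(ma^2)$. A half-cell is defined by two quadratic inequalities, so half-cells have at most $(n+1)^C$ traces on the design. The possible sets $R$ therefore have log-cardinality $\lesssim D$.

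By Lemma 1(d), the indices in each retained half-cell fall into
$$C(b/\alpha)^{d/2}=C(m/D)^{d/4}\le Cm/D$$
classes. Within a class, a supporting plane of $F$ at one design point is within $\alpha$ of $F$ at the others. Take one plane per class, $\lesssim m$ in all, and round them as in Step 4 of Section 4.3. Their maximum is within $2\alpha$ of $\theta$ outside $R$. This gives (4).

**Step 4:** We verify (4) when $m\le D$, by descending through the levels. At level one, $R=\emptyset$ works. Suppose $|\theta_i-\theta_i^*|\le2\alpha$ outside $R$. We enlarge $R$ so that this bound improves to $\alpha$.

If $R$ contains every index, there is nothing to do. Otherwise, let $F$ be the supremum of the affine functions of slope at most $\Lambda$ that are at most $\theta_i^*+2\alpha$ at $X_i$ for all $i\notin R$. Apply Step 2 to $F$ with $b=\alpha$, and add the uncovered indices to $R$. There are $\lesssim a^{-2}$ of them.

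Divide each retained half-cell $x+\frac12E_x$ into $C$ pieces, within which any two points differ by an element of $E_x/200$. This splits the remaining indices into $\lesssim D$ parts, determined by $R$.

For a remaining index $i$, a plane $\ell_i$ of $\theta$ with slope at most $\Lambda$ satisfies $\ell_i\le F$ and $(F-\ell_i)(X_i)\le4\alpha$. Lemma 1(b) and (c) give $|\ell_i-\tau_x|\le21\alpha$ on its cell. Hence, for $j$ in the same part,
$$\theta_j-\tau_x(X_j)\ge(\ell_i-\tau_x)(X_j)\ge\theta_i-\tau_x(X_i)-21\alpha/200.$$
The same holds with $i$ and $j$ exchanged, and for $\theta^*$. So $\theta-\theta^*$ varies by less than $\alpha/2$ within a part.

Call a part bad if $|\theta_i-\theta^*_i|>\alpha$ somewhere in it. Since $\|\theta-\theta^*\|\le r$, the bad parts have at most $4/a^2$ members in total. Add to $R$ all parts with at most $4/(ma^2)$ members, and the at most $m-1$ larger bad parts. This adds $\lesssim D/(ma^2)$ indices, in at most $(n+1)^{m-1}$ ways. Summing over the levels gives (4).

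Lemma 3 now shows that $Z=\sup_{h\in\mathcal H}\varepsilon^Th$ satisfies $\mathbb EZ^2\lesssim D$. The projection inequality and the convexity of $\mathcal K$ give
$$\|\tilde\theta-\theta^*\|^2\le\varepsilon^T(\tilde\theta-\theta^*)\le Z\max\{r,\|\tilde\theta-\theta^*\|\}.$$
Thus $\|\tilde\theta-\theta^*\|^2\le D+Z^2$, and the theorem follows. □

## 5. Examples

The examples are analytic. In Sections 5.1 and 5.2 we assume A2 and A3, and constants may depend on $L$, $\sigma$ and $S$.

### 5.1 Full-Dimensional Covariates

Under (2), the vectors $x_i+\nabla\ell_i$ are $\sqrt{8t}$-separated. Hence $N_S(t)\le Ct^{-d/2}$ for all $S$ and $t\le1$. Theorem 1 then gives the following bounds on the expected IMSE, up to logarithms, for every covariate law.

| Dimension | Smoothing constant | Bound |
|---|---|---|
| $d\le4$ | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ |
| $d\ge5$ | $n^{-2/d}$ | $n^{-2/d}$ |

If $S$ has an interior point, tangent planes to a quadratic on a grid show that $N_S(t)\ge ct^{-d/2}$. By Theorem 2(a), the first row is then optimal up to logarithms.

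### 5.2 Covariates on a Curve or Surface

Let $S\subset\Psi([0,1]^k)$, where $\Psi$ has a Lipschitz derivative, $k\le4$, and $d$ is arbitrary. For a large enough $\beta$, the function $\ell(\Psi(u))+\beta\|u\|^2$ is convex for every affine $\ell$ of slope at most one. Taking tangent planes transfers any configuration (2) to $[0,1]^k$, with bounded slopes. Therefore $N_S(t)\le Ct^{-k/2}$, and $\lambda=n^{-4/(k+4)}$ gives the rate $n^{-4/(k+4)}$ up to logarithms.

This example shows what the penalty gains. Let the covariates be distinct points on a circle with center $x_0$. The choice $\xi_i=T(X_i-x_0)$, with $T$ large, makes any vector of values feasible. The unpenalized estimator then interpolates the data, and its IMSE is $n^{-1}\sum_i\varepsilon_i^2$. The penalized estimator converges at the rate $n^{-4/5}$, up to logarithms.

### 5.3 Single Server Queue

In the queueing experiment of Lim (2021), each response averages finitely many waiting times. Its variance depends on the service rate, and its mean differs from the convex steady-state waiting time. Theorem 1 allows both features. Let $f_*$ be the mean of the simulation output, and let $\theta^0$ be the steady-state values. With $\lambda=n^{-4/5}$, the expected IMSE is at most the average squared initialization bias plus a term of order $n^{-4/5}$, up to logarithms.

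## 6. Conclusions

For $d\le4$, the moment and subgradient conditions under which penalized convex regression was known to be consistent also make it minimax, up to logarithms, on every covariate set. When a bound on $f_*$ is known, sample splitting finds a suitable smoothing constant. Optimality for each individual design is proved here only for the estimator with a hard bound on the subgradients. We have not optimized the powers of $\log n$, we make no general optimality claim for $d\ge5$, and we give no rates for the estimated subgradients.

## References

Arya, S., da Fonseca, G. D., & Mount, D. M. (2017). On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom., 58*, 849–870.

Balázs, G. (2022). Adaptively partitioning max-affine estimators for convex regression. *Proc. AISTATS*.

Balázs, G., György, A., & Szepesvári, C. (2015). Near-optimal max-affine estimators for convex regression. *Proc. AISTATS*.

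Bárány, I., & Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika, 35*, 274–291.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat., 9*, 323–375.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J., 17*, 393–398.

Chen, X., Lin, Q., & Sen, B. (2020). On degrees of freedom of projection estimators with applications to multivariate nonparametric regression. *J. Amer. Statist. Assoc., 115*, 173–186.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory, 10*, 227–236.

Han, Q., & Wellner, J. A. (2018). Robustness of shape-restricted regression estimators: An envelope perspective. arXiv:1805.02542.

Han, Q., & Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist., 47*, 2286–2319.

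Kearns, M. J., & Schapire, R. E. (1994). Efficient distribution-free learning of probabilistic concepts. *J. Comput. System Sci., 48*, 464–497.

Kleitman, D. J., & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math., 41*, 167–172.

Kuchibhotla, A. K., & Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Ann. Statist., 50*, 277–302.

Kur, G., Gao, F., Guntuboyina, A., & Sen, B. (2024). Convex regression in multidimensions: Suboptimality of least squares estimators. *Ann. Statist., 52*. arXiv:2006.02044.

Lim, E. (2014). On convergence rates of convex regression in multiple dimensions. *INFORMS J. Comput., 26*, 616–628.

Lim, E. (2021). Consistency of penalized convex regression. *Int. J. Stat. Probab., 10*(1), 69–78.

Lim, E. (2025). Convex regression with a penalty. arXiv:2509.19788.

Mazumder, R., Choudhury, A., Iyengar, G., & Sen, B. (2019). A computational framework for multivariate convex regression and its variants. *J. Amer. Statist. Assoc., 114*, 318–331.

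Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab., 15*, 897–919.

Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

Yang, Y., & Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist., 27*, 1564–1599.
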